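# Approximating the True Sensitivity Ranges of a Degenerate Linear Program in Nearly Linear Time after Preprocessing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ϵ-sensitivity analysis obtains a range of perturbation from one linear correction of an interior-point solution. For a degenerate problem with $m$ constraints and $n$ variables, this range can be shorter than the true one by a factor of order $n$. The true range is ordinarily found by solving a new linear program for each perturbation. In this paper, we show that it can be approximated by sampling the entries of the matrix that ϵ-sensitivity analysis already uses.

First, at any interior solution whose duality gap is at most $\epsilon/2$, we express the true range for any cost or right-hand side direction through a matrix game. Next, we give a randomized method that finds both endpoints within a factor $1+\delta$, after a preprocessing of $O(mn^2)$ operations. Each direction costs $\tilde O(mn+n^2/\delta^2)$ operations at a well-centered solution. It costs $\tilde O(mn+mn/\delta^2)$ at a suitably weighted center, which can be found from a well-centered solution in polynomially many operations. These bounds hold in real arithmetic and involve no condition number or nondegeneracy assumption. Finally, we obtain the same bounds for the symmetric part of the optimal partition range. Its farther endpoint costs an extra factor, the squared ratio of the two endpoints.

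Keywords: Linear programming, Sensitivity analysis, Interior-point method, Degeneracy, Matrix game

## 1. INTRODUCTION

Sensitivity analysis is useful when a question about changed data can be answered much faster than the changed problem can be solved. Without degeneracy, an optimal basis achieves this: once the basis is inverted, the range for any direction of perturbation costs $O(mn)$ operations. Under degeneracy, a basis may report only a part of the range (Jansen *et al.* [8]). The optimal partition gives the correct range (Adler and Monteiro [1]), but each endpoint is then the value of another linear program.

Kim, Park, and Park [10] proposed ϵ-sensitivity analysis to retain the $O(mn)$ cost for interior-point methods. Park, Kim, and Park [14] compared it with sensitivity analysis using an optimal basis, and found that the two can disagree under primal and dual degeneracy. Yıldırım and Todd [15, 16] studied closely related bounds. They showed convergence to the symmetrized optimal partition range for nondegenerate problems and for a special type of degeneracy, and a weaker relationship in general.

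The alternative is to solve the auxiliary linear programs. Up to logarithmic factors, including that of the accuracy, each takes $mn+m^{2.5}$ operations [2], or about the time of multiplying two $n\times n$ matrices [6, 17]. For centrally symmetric problems, Nesterov [13] showed that one rounding of the data gives relative accuracy $\delta$ in about $\sqrt m/\delta$ gradient steps, each of cost $O(mn)$. When $m$ and $n$ are comparable, all these methods cost a power of $n$ more than ϵ-sensitivity analysis, with the known bounds for matrix multiplication.

The purpose of this paper is to remove this difference for every fixed relative accuracy. Our main result (Theorem 5) applies to every interior solution with duality gap at most $\epsilon/2$. After a preprocessing that is common to all directions, it gives the following with high probability.

- At a suitably weighted center, both endpoints of the true range for any direction are found within a factor $1+\delta$ in $\tilde O(mn+mn/\delta^2)$ operations. For fixed $\delta$, this is nearly linear in the size of a dense problem.
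- At an ordinary well-centered solution, the cost is $\tilde O(mn+n^2/\delta^2)$, and only the normal matrix of that solution is factorized.
- For a single coefficient, $\tilde O(n)$ operations give a factor $O(\sqrt n)$ at a well-centered solution and $O(\sqrt m)$ at the weighted center. The ratio test of ϵ-sensitivity analysis, which costs $O(n)$, can lose a factor $n/4$ on the central path.

We count operations on real numbers, including square roots, exponentials, logarithms and uniform random draws. The symbol $\tilde O$ hides powers of the logarithms of $n$, $2+1/\delta$, the inverse failure probability, and the parameter $\nu$ of Section 2.

Two ingredients come from earlier work. The sampling scheme of Lemma 4 is the coordinate method of Carmon, Jin, Sidford, and Tian [4], which builds on [5, 7]. The weighted centers of Theorem 6 are of the kind introduced by Lee and Sidford [11] and used in [3]. The recent preprint [17] is also close in spirit, since it makes constant-factor progress along the central path with each expensive matrix computation. Our contribution is an exact representation of the true range by a game whose matrix does not depend on the direction and has short rows and columns. Additive error in this game becomes relative error in the range.

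The rest of the paper is arranged as follows. Section 2 gives the definitions and the game. Section 3 presents the method and the weighted centers. Section 4 treats optimal partition ranges and shadow prices. Section 5 contains concluding remarks.

## 2. ϵ-SENSITIVITY ANALYSIS AND THE TRUE REGION

Consider the linear programming problem $(LP)$:

$$(P):\ \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D):\ \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\},$$

where $A\in\Re^{m\times n}$ has rank $m\ge1$ and columns $A_j$. A feasible $(x,y,s)$ is *ϵ-optimal* if $x^Ts\le\epsilon$, and *interior* if $x>0$ and $s>0$. Throughout the paper, we assume that $(LP)$ has an interior solution. We write $e$ for a vector of ones, $e_k$ for a unit vector, and $\|\cdot\|$ for the Euclidean norm.

Fix an interior solution $(\bar x,\bar y,\bar s)$ with

$$\bar x^T\bar s\le\epsilon/2. \tag{1}$$

Let $X=diag\{\bar x_j\}$, $S=diag\{\bar s_j\}$, and

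$$D^2=XS^{-1},\qquad H=AD^2A^T,\qquad F=I-A^TH^{-1}AD^2 .$$

We consider a cost perturbation $c+\theta d$ with $d\in\Re^n$, or a right-hand side perturbation $b+\theta d$ with $d\in\Re^m$.

**Definition 1.** (Characteristic region [10, 14]) *For a cost perturbation, $R_{lin}$ is the set of $\theta$ for which*
$$(\bar x,\ \bar y+\theta H^{-1}AD^2d,\ \bar s+\theta Fd)$$
*is ϵ-optimal for the perturbed problem. For a right-hand side perturbation, it is the set of $\theta$ for which $(\bar x+\theta D^2A^TH^{-1}d,\ \bar y,\ \bar s)$ is ϵ-optimal for the perturbed problem.*

**Definition 2.** (True region) *For a cost perturbation,*
$$R=\{\theta\mid A^Ty+s=c+\theta d,\ s\ge0,\ \bar x^Ts\le\epsilon\ \text{ for some }(y,s)\}.$$
*For a right-hand side perturbation,*
$$R=\{\theta\mid Ax=b+\theta d,\ x\ge0,\ \bar s^Tx\le\epsilon\ \text{ for some }x\}.$$

By duality, $R$ is exactly the set of $\theta$ for which the objective value of $\bar x$ (respectively $\bar y$) is within $\epsilon$ of the perturbed optimal value. Both regions are closed intervals containing zero, and $R_{lin}\subseteq R$. It is enough to find the upper endpoint $\theta^*=\sup R$, since the lower one is obtained by replacing $d$ with $-d$.

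Put $w_j=\bar x_j\bar s_j/\epsilon$, $W=diag\{w_j\}$ and $g=e^Tw\le1/2$. Define

$$\Gamma=\epsilon\,S^{-1}A^TH^{-1}AS^{-1},\qquad\text{so that}\qquad F=I-S\Gamma X/\epsilon. \tag{2}$$

Our bounds depend on two parameters of the interior solution:

$$\nu=\max_j\Gamma_{jj}=\max_j\frac{\epsilon(1-F_{jj})}{\bar x_j\bar s_j},\qquad \eta=\max_j\frac{\epsilon}{\bar x_j\bar s_j}.$$

We call the solution *well-centered* if $\eta=O(n)$. This holds in the usual neighborhoods of the central path when $\epsilon$ is twice the duality gap.

To treat the bound on the duality gap as one more coordinate, define $E:\Re^n\to\Re^{n+1}$ by

$$(Eu)_0=-\frac{w^Tu}{1-g},\qquad (Eu)_j=u_j\quad(j=1,\dots,n).$$

Then $e+Eu\ge0$ holds exactly when $e+u\ge0$ and $w^T(e+u)\le1$. Let $Z=\{z\in\Re^n\mid z\ge0,\ e^Tz\le1\}$, and define

$$\begin{aligned}
&\text{cost:}&& f=S^{-1}Fd,&&\pi(\theta,z)=e+E\big(\theta f+\Gamma(z-w)\big),\\
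&\text{right-hand side:}&& f=S^{-1}A^TH^{-1}d,&&\pi(\theta,z)=E\big(\theta f-\Gamma(z-w)\big).
\end{aligned}\tag{3}$$

In both cases, $R_{lin}=\{\theta\mid e+\theta Ef\ge0\}$.

Lemma 1 shows that $E\Gamma$ has short rows and columns, and Lemma 2 relates $\pi$ to the true region. Theorem 3 combines them.

**Lemma 1.** *We have $2m\le\nu\le\eta$. Every entry of $E\Gamma$ has absolute value at most $\nu$. Every row and every column of $E\Gamma$ has norm at most $\sqrt{2\nu\eta}$.*

**Proof.** From (2), $\Gamma$ is positive semidefinite, $\Gamma W\Gamma=\Gamma$, and $\Gamma W$ has trace $m$. Hence $|\Gamma_{ij}|\le\nu$, and

$$\sum_jw_j\Gamma_{ij}^2=\Gamma_{ii},\qquad \sum_jw_j\Gamma_{jj}=m .$$

The second equation gives $m\le g\nu\le\nu/2$. The first gives $w_i\Gamma_{ii}\le1$, and thus $\nu\le\eta$. It also gives $\sum_j\Gamma_{ij}^2\le\nu\eta$.

Row 0 of $E\Gamma$ is a combination of the rows of $\Gamma$ whose coefficients have absolute sum $g/(1-g)\le1$. Therefore it satisfies the same bounds as those rows. Finally, $\Gamma$ is symmetric, so each column of $E\Gamma$ has squared norm at most $\nu\eta+\nu^2\le2\nu\eta$. □

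**Lemma 2.** *The following hold for both kinds of perturbation.*

*(i) If $\theta\in R$, there is $z\in Z$ with $\pi(\theta,z)\ge0$ and $e^T\pi(\theta,z)\le2\eta$.*

*(ii) If $z\in Z$, $\lambda\ge0$ and $\pi(\theta,z)\ge-\lambda e$, then $\theta/(1+\lambda)\in R$. Given $H^{-1}A$, a solution as in Definition 2 is obtained from $z$ in $O(mn)$ operations.*

**Proof.** Write $\theta'=\theta/(1+\lambda)$. First consider a cost perturbation.

(i) Take $(y,s)$ as in Definition 2, and put $v=S^{-1}s$ and $z=Wv\in Z$. Since $FA^T=0$, we have $F(s-\bar s)=\theta Fd$. By (2), this is

$$v-e=\theta f+\Gamma(z-w).$$

Thus $\pi_j=v_j\ge0$ for $j\ge1$, and $\pi_0=(1-w^Tv)/(1-g)\in[0,2]$. Moreover, $e^Tv\le\eta\,w^Tv\le\eta$. Hence $e^T\pi\le\eta+2\le2\eta$.

(ii) Put $u=(\theta f+\Gamma(z-w))/(1+\lambda)$. The assumption says that $e+Eu\ge0$. Therefore $s=S(e+u)$ satisfies $s\ge0$ and $\bar x^Ts\le\epsilon$. With

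$$y=\bar y+\frac{H^{-1}A\big(\theta D^2d-\epsilon S^{-1}(z-w)\big)}{1+\lambda},$$

equation (2) gives $A^Ty+s=c+\theta'd$.

Next consider a right-hand side perturbation.

(i) Take $x$ as in Definition 2, and put $z=Sx/\epsilon\in Z$. Then
$$\Gamma(z-w)=S^{-1}A^TH^{-1}A(x-\bar x)=\theta f,$$
so $\pi(\theta,z)=0$.

(ii) Put $u=\theta f-\Gamma(z-w)$. The assumption says that $u\ge-\lambda e$ and $w^Tu\le\lambda(1-g)$. Let

$$x=\frac{\epsilon S^{-1}z+X(u+\lambda e)}{1+\lambda}\ \ge0 .$$

Since $AXu=\theta d-\epsilon AS^{-1}z+b$, we have $Ax=b+\theta'd$. Also,

$$\frac{\bar s^Tx}{\epsilon}=\frac{e^Tz+w^Tu+\lambda g}{1+\lambda}\le1 .$$

In both cases, the formulas need a fixed number of products of a vector with $A$, $H^{-1}A$ or their transposes. □

**Theorem 3.** *For both kinds of perturbation,*

$$R=\Big\{\theta\ \Big|\ \max_{z\in Z}\ \min_{0\le i\le n}\pi_i(\theta,z)\ge0\Big\}\qquad\text{and}\qquad R_{lin}\subseteq R\subseteq2\nu R_{lin}.$$

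**Proof.** The equality is Lemma 2 with $\lambda=0$. If $\pi(\theta,z)\ge0$ for some $z\in Z$, then (3) and Lemma 1 give
$$-\theta(Ef)_i\le1+\nu(1+g)\le2\nu$$
for every $i$. Hence $\theta/(2\nu)\in R_{lin}$. □

For example, let $n=2k+2$ with $k\ge1$, and

$$A=(-1,-1,1,\dots,1),\qquad b=0,\qquad c=(1,1,k,\dots,k)^T .$$

The solution $\bar x=(1,1,1/k,\dots,1/k)^T$, $\bar y=0$, $\bar s=c$ lies on the central path and has duality gap $n$. Take $\epsilon=2n$, and perturb $c_1$. Then $H=2(k+1)/k$, $F_{11}=1-1/H$ and $F_{21}=-1/H$, so $R_{lin}\subseteq[-2,4]$.

On the other hand, the perturbed dual is feasible exactly when $\theta\ge-(k+1)$, and each of its solutions has $\bar x^Ts=n+\theta$. Therefore $R=[-n/2,\,n]$. Thus ϵ-sensitivity analysis loses a factor of at least $n/4$ at both endpoints.

## 3. FINDING THE TRUE REGION AT AN ϵ-OPTIMAL INTERIOR SOLUTION

By Theorem 3, membership in $R$ is decided by the value of a game. The next lemma estimates such a value while reading a fixed number of matrix entries in each step. The estimator and its truncation are those of [4]. We give a proof because we need a constant term in the payoff and an estimate of the value that avoids a matrix-vector product.

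For a vector $a\ne0$, let $\xi(a)$ be the random vector that equals $(\|a\|^2/a_i)e_i$ with probability $a_i^2/\|a\|^2$. Let $\xi(0)=0$. Then

$$\mathbb E\,\xi(a)=a,\qquad \mathbb E\,\xi(a)_i^2\le\|a\|^2\quad\text{for every }i. \tag{4}$$

We call the list of partial sums of the $a_i^2$ the *sampling table* of $a$. With this table, $\xi(a)$ is drawn by one binary search.

**Lemma 4.** *Let $M\in\Re^{N\times N}$ and $h\in\Re^N$ with $N\ge2$. Suppose that $h$ and all rows and columns of $M$ have norm at most $L>0$, and that the sampling tables of these rows and columns are given. Let*

$$val=\max\{\min_i(Mz+h)_i\mid z\ge0,\ e^Tz=1\}.$$

*For $\gamma>0$ and $0<\alpha<1$, we can find a number $\hat v$ and a probability vector $\hat z$ in $O(N+L^2\gamma^{-2}\log(N/\alpha)\log N)$ operations such that, with probability at least $1-\alpha$,*

$$val-3\gamma\ \le\ \hat v\ \le\ \min_i(M\hat z+h)_i+\gamma. \tag{5}$$

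**Proof.** Put

$$V=4L^2,\qquad \Lambda=\log\frac{N(2N+2)}{\alpha},\qquad \beta=\frac{\gamma}{2V},\qquad T=\Big\lceil\frac{4V\Lambda}{\gamma^2}\Big\rceil ,$$

so that $\beta^2VT+\Lambda\le\beta T\gamma$. Let $\chi(t)=\max\{-1,\min\{t,1\}\}$, applied componentwise to vectors. The function $\chi$ is odd, and $\exp\chi(t)\le1+t+t^2$ for every real $t$. Hence every random variable $Y$ with $\mathbb EY^2\le V$ satisfies

$$\mathbb E\exp(\pm\chi(\beta Y))\le1\pm\beta\,\mathbb EY+\beta^2V. \tag{6}$$

Start with $u=v=0\in\Re^N$. In step $t=1,\dots,T$, let $p^t$ and $z^t$ be the probability vectors proportional to $(\exp(-u_i))_i$ and $(\exp v_j)_j$. Draw $i_t$ from $p^t$ and $j_t$ from $z^t$. With fresh independent draws of $\xi$, update

$$u\leftarrow u+\chi\big(\beta\,\xi(Me_{j_t})+\beta\,\xi(h)\big),\qquad v\leftarrow v+\chi\big(\beta\,\xi(M^Te_{i_t})\big).$$

At the end, return $\hat v=\min_iu_i/(\beta T)$ and $\hat z=T^{-1}\sum_te_{j_t}$.

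Each step changes at most three components. If the exponentials are kept in binary trees of partial sums, a step costs $O(\log N)$. This proves the operation count.

By (4), each component of the two sampled vectors, before multiplication by $\beta$, has conditional second moment at most $V$. Consider the following $2N+2$ quantities after step $t$, each multiplied by $\exp(-\beta^2Vt)$:

$$\begin{aligned}
&\frac1N\sum_i\exp\Big(-u_i+\beta\sum_{\tau\le t}(p^\tau)^T(Mz^\tau+h)\Big),\\
&\frac1N\sum_j\exp\Big(v_j-\beta\sum_{\tau\le t}(p^\tau)^TMz^\tau\Big),\\
&\exp\Big(u_i-\beta\sum_{\tau\le t}(Me_{j_\tau}+h)_i\Big)\qquad(i=1,\dots,N),\\
&\exp\Big(-v_j+\beta\sum_{\tau\le t}(M^Tp^\tau)_j\Big)\qquad(j=1,\dots,N).
\end{aligned}$$

By (6) and $1+a\le\exp a$, each is a nonnegative supermartingale starting at one. For the first two, we average (6) over the components with the weights $p^t$ and $z^t$. For the third, we apply (6) conditionally on $j_t$ as well.

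By Markov's inequality, with probability at least $1-\alpha$, all of them are at most $(2N+2)/\alpha$ at $t=T$. Let $\bar p$ and $a$ be the averages of $p^t$ and $(p^t)^TMz^t$. Taking logarithms and dividing by $\beta T$, we obtain, for all $i$ and $j$,

$$\hat v\ge a+\bar p^Th-\gamma,\qquad \frac{v_j}{\beta T}\le a+\gamma,$$

$$\frac{u_i}{\beta T}\le(M\hat z+h)_i+\gamma,\qquad (M^T\bar p)_j\le\frac{v_j}{\beta T}+\gamma .$$

The third inequality gives the upper bound in (5). The other three give

$$val\le\max_j(M^T\bar p)_j+\bar p^Th\le a+2\gamma+\bar p^Th\le\hat v+3\gamma .\qquad\square$$

Now we prove the main result.

**Theorem 5.** *Let $(\bar x,\bar y,\bar s)$ be an interior solution satisfying (1). After a preprocessing of $O(mn^2)$ operations, which stores $O(n^2)$ numbers, the following holds for every cost or right-hand side direction $d$, every $\delta>0$ and every $0<\alpha<1$. We can find $\hat\theta$ such that*

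$$\theta^*/(1+\delta)\le\hat\theta\le\theta^*$$

*with probability at least $1-\alpha$, using*

$$\tilde O\big(mn+\nu\eta/\delta^2\big)\ \text{ operations, or }\ \tilde O\big(n+\nu\eta/\delta^2\big)\ \text{ if $d=\pm e_k$.}$$

*When the method succeeds and $\hat\theta$ is finite, another $O(mn)$ operations give an ϵ-optimal solution of the problem perturbed by $\hat\theta d$.*

**Proof.** In the preprocessing, we compute $H^{-1}A$, $F$, $E\Gamma$, $E\Gamma w$, and the sampling tables of the rows and columns of $E\Gamma$. Then $Ef$ costs $O(mn)$ operations in general, and $O(n)$ if $d=\pm e_k$.

A ratio test gives $\theta_0=\sup R_{lin}>0$. If $\theta_0=\infty$, we return $\hat\theta=\infty$. Otherwise, Theorem 3 gives $\theta_0\le\theta^*\le2\nu\theta_0$.

*A test for a given $\theta>0$.* Let $M$ be $E\Gamma$ for a cost perturbation and $-E\Gamma$ for a right-hand side perturbation, with a zero column appended. Identify $Z$ with the probability vectors in $\Re^{n+1}$. Then $\pi(\theta,z)=Mz+\pi(\theta,0)$. Put

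$$h_i=\min\{\pi_i(\theta,0),\nu\},\qquad L=4\sqrt{\nu\eta},\qquad\gamma=\delta/8 .$$

If $\|h\|>L$, reject $\theta$. Otherwise apply Lemma 4, which is allowed by Lemma 1, and accept $\theta$ exactly when $\hat v\ge-3\gamma$. Suppose that (5) holds. We check the two possible errors.

Let $\theta\in R$, and take $z$ from Lemma 2(i). Since $|(Mz)_i|\le\nu$,

$$0\le(Mz+h)_i=\min\{\pi_i(\theta,z),\ \nu+(Mz)_i\}\le\min\{\pi_i(\theta,z),\ 2\nu\}.$$

Thus $val\ge0$ and $\|Mz+h\|^2\le2\nu\,e^T\pi(\theta,z)\le4\nu\eta$. Lemma 1 gives $\|Mz\|\le\sqrt{2\nu\eta}$, so $\|h\|\le L$. By (5), $\theta$ is accepted. Therefore a rejected $\theta$ exceeds $\theta^*$.

If $\theta$ is accepted, then (5) gives
$$\pi(\theta,\hat z)\ge M\hat z+h\ge-4\gamma e=-(\delta/2)e .$$
By Lemma 2(ii), $\theta/(1+\delta/2)\in R$.

*The search.* Let $q=(1+\delta)/(1+\delta/2)$ and $\theta_k=q^k\theta_0$. Let $K$ be the least integer with $q^K>2\nu$. Regard $\theta_0$ as accepted and $\theta_K$ as rejected. Bisection on $k$ finds an accepted $\theta_k$ and a rejected $\theta_{k+1}$ after at most $\ell=\lceil\log_2K\rceil$ tests. Run each test with failure probability $\alpha/\ell$, and return $\hat\theta=\theta_k/(1+\delta/2)$.

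If no test fails, then $\hat\theta\in R$ and $\theta^*<q\theta_k=(1+\delta)\hat\theta$. Since $\ell=O(\log\log(2\nu)+\log(2+1/\delta))$, Lemma 4 gives the operation counts. The perturbed solution comes from Lemma 2(ii), or from Definition 1 if $k=0$. □

At a well-centered solution, $\nu\eta=O(n^2)$ by Lemma 1. The theorem also allows large $\delta$. With $\delta=\sqrt{\nu\eta/n}$, a single coefficient costs $\tilde O(n)$ operations, and the factor is $O(\sqrt n)$ at a well-centered solution.

When $m$ is much smaller than $n$, a better choice of the interior solution reduces $\nu$ to the order of its lower bound $2m$.

**Definition 3.** (Balanced solution) *An interior solution is balanced if it satisfies (1), $\nu\le6m$ and $\eta\le6n$.*

We obtain such a solution from a barrier version of the maximum-volume inscribed ellipsoid problem (see [9]). We use the following facts from [12, Chapter 4]. Let $\psi$ be a standard self-concordant function that is bounded below and has a positive definite Hessian. Then $\psi$ attains its minimum. For small $\lambda>0$, the damped Newton method started at $u$ comes within distance $\lambda$ of the minimizer, in the local norm, after $O(\psi(u)-\min\psi+\log(1/\lambda))$ steps.

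**Theorem 6.** *From an interior solution satisfying (1), with parameter $\eta$, a balanced solution for the same $\epsilon$ can be found in $O(n\log\eta)$ Newton steps. Each step takes a number of operations polynomial in $n$. At a balanced solution, the cost in Theorem 5 is $\tilde O(mn+mn/\delta^2)$ for each direction.*

**Proof.** Let $\mu=\epsilon/(5m)$ and $\kappa=m/(2n)$. Write $s=c-A^Ty$. For symmetric positive definite $Q$ with $\|QA_j\|<s_j$ for all $j$, define

$$\phi(y,Q)=\frac{b^Ty}{\mu}+\log\det Q+\kappa\sum_j\log\big(s_j^2-\|QA_j\|^2\big).$$

Since $1/\kappa\ge1$ and $A$ has rank $m$, the function $\psi=-\phi/\kappa$ is standard self-concordant and has a positive definite Hessian.

*The starting point.* A nonsingular transformation of the equations $Ax=b$ does not change $\Gamma$, so we may assume $H=\epsilon I$. Then
$$\sum_jw_jA_jA_j^T/\bar s_j^2=I,\qquad \|A_j\|^2/\bar s_j^2=\Gamma_{jj}\le\eta .$$
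Hence $Q_0=I/(2\sqrt\eta)$ satisfies $\|Q_0A_j\|\le\bar s_j/2$.

For any $(y,Q)$ in the domain, put $v_j=s_j/\bar s_j$ and $t=w^Tv$. Then

$$b^T(y-\bar y)=\epsilon(g-t),\qquad v_j\le\eta t,\qquad \operatorname{tr}Q^2\le\sum_jw_jv_j^2\le\eta t^2 .$$

These bound the three terms of $\phi$, and give

$$\phi(y,Q)-\phi(\bar y,Q_0)\le5m(g-t)+2m\log(2\eta t)\le\tfrac52m+2m\log(2\eta).$$

Thus $\psi$ has a minimizer, and $\psi(\bar y,Q_0)-\min\psi=O(n\log\eta)$.

*The minimizer.* At the minimizer, define

$$x_j=\frac{2\kappa\mu\,s_j}{s_j^2-\|QA_j\|^2}>0, \tag{7}$$

and let $H$ and $F$ now refer to $(x,y,s)$. Stationarity in $y$ gives $Ax=b$. Stationarity in $Q$ gives $QH+HQ=2\mu Q^{-1}$. Since $Q$ is positive definite, this equation has the unique solution $H=\mu Q^{-2}$. Hence $\mu(1-F_{jj})=(x_j/s_j)\|QA_j\|^2$, and (7) becomes

$$x_js_j=\mu\,(1-F_{jj}+m/n). \tag{8}$$

Therefore $x^Ts=2m\mu=0.4\,\epsilon$, and the two parameters of $(x,y,s)$ are at most $5m$ and $5n$.

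Suppose that every component of $x$ and $s$ is changed by a factor between $1/1.01$ and $1.01$. Then the products $x_js_j$ change by a factor of at most $1.01^2$, and the numbers $\Gamma_{jj}$ by at most $1.01^4$. Thus every feasible solution this close to $(x,s)$ is balanced.

*Termination.* Let $(\tilde y,\tilde Q)$ be within a small local distance $\lambda$ of the minimizer. The open unit ball of the local norm lies in the domain, so $\tilde s_j/s_j=1+O(\lambda)$. Each function $-\log(s_j^2-\|QA_j\|^2)$ is a self-concordant barrier with parameter 2, so its values at the two points differ by $O(\lambda)$. Hence the vector $\tilde x$ given by (7) at $(\tilde y,\tilde Q)$ satisfies $\tilde x_j/x_j=1+O(\lambda)$.

With tildes denoting the matrices formed from $(\tilde x,\tilde s)$, put

$$x'=\tilde x+\tilde D^2A^T\tilde H^{-1}(b-A\tilde x)=\tilde X\big(e+\tilde\Gamma\tilde W\tilde X^{-1}(x-\tilde x)\big).$$

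Then $Ax'=b$. The entries of $\tilde\Gamma$ are $O(m)$ and $e^T\tilde w\le1$, so $x'_j/x_j=1+O(m\lambda)$. Taking $\lambda$ to be a sufficiently small constant times $1/m$ makes $(x',\tilde y,\tilde s)$ balanced. The last assertion follows from $\nu\eta\le36mn$. □

Conditions like (8) define the weighted paths of [3, 11]. Any interior solution satisfying (8) up to constant factors has $\nu\eta=O(mn)$ when $\epsilon$ is twice its gap. For such a solution, the computation in Theorem 6 is unnecessary.

## 4. THE RELATIONSHIP WITH SENSITIVITY ANALYSIS USING THE OPTIMAL PARTITION UNDER PRIMAL AND DUAL DEGENERACY

Let $(x^*,y^*,s^*)$ be an optimal solution. Let $R^*$ be the set of $\theta$ for which $x^*$ remains optimal under a cost perturbation, or $y^*$ remains optimal under a right-hand side perturbation. If the solution is strictly complementary, $R^*$ is the closed optimal partition range [1, 8].

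The *tolerance* of an interval containing zero is the supremum of the $t$ for which it contains $[-t,t]$. The next lemma shows that, for the true region, the tolerance converges under every kind of degeneracy.

**Lemma 7.** *Let $\rho\ge1$ and $(1+\rho)\,\bar x^T\bar s\le\epsilon$. Then $R^*\cap(-\rho R^*)\subseteq R$. Moreover, if $\epsilon\to0$ and $(\bar x,\bar y,\bar s)\to(x^*,y^*,s^*)$ subject to (1), then the tolerance of $R$ converges to that of $R^*$.*

**Proof.** Consider a cost perturbation, and let $l(\theta)=(c+\theta d)^T(\bar x-x^*)$. For $\theta\in R^*$, this affine function is the error of $\bar x$ in the perturbed problem, and is nonnegative. Also, $l(0)\le\bar x^T\bar s$. If $\theta$ and $-\theta/\rho$ belong to $R^*$, then

$$l(\theta)=(1+\rho)\,l(0)-\rho\,l(-\theta/\rho)\le\epsilon,$$

so $\theta\in R$.

If $\theta\notin R^*$, some feasible $x$ satisfies $(c+\theta d)^T(x^*-x)>0$. Hence $\theta\notin R$ when $\epsilon$ and $\|\bar x-x^*\|$ are small enough. Together with the first assertion for $\rho=1$, this proves the convergence.

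For a right-hand side perturbation, the same argument applies with $l(\theta)=(b+\theta d)^T(y^*-\bar y)$. □

When the optimal partition is known, no limit is needed. Let $(x^*,y^*,s^*)$ be strictly complementary, and let

$$B=\{j\mid x_j^*>0\},\qquad N=\{j\mid s_j^*>0\}.$$

Given an interior solution $(\bar x,\bar y,\bar s)$, let $\zeta$ be the ratio of the largest to the smallest of the numbers $x_j^*\bar s_j$ $(j\in B)$ and $\bar x_js_j^*$ $(j\in N)$.

**Theorem 8.** *Let an interior solution and a strictly complementary optimal solution be given. After a preprocessing, for every cost or right-hand side direction, every $\rho\ge1$, $\delta>0$ and $0<\alpha<1$, we can find an interval $J$ such that*

$$\frac1{1+\delta}\big(R^*\cap(-\rho R^*)\big)\subseteq J\subseteq R^*$$

*with probability at least $1-\alpha$. The costs are as follows.*

*(a) If $x^*$ and $s^*$ are the analytic centers of the optimal faces, a preprocessing of $O(mn^2)$ operations gives the cost $\tilde O(mn+\rho^2n^2/\delta^2)$ for each direction.*

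*(b) In general, a preprocessing polynomial in $n$ and $\log\zeta$ gives the cost $\tilde O(mn+\rho^2mn/\delta^2)$ for each direction.*

**Proof.** We first construct a reduced problem whose region $R^*$ is the given one, and whose true region is contained in $R^*$ for every $\epsilon$.

For a cost perturbation,

$$R^*=\{\theta\mid A_B^Ty=c_B+\theta d_B,\ A_N^Ty\le c_N+\theta d_N\ \text{ for some }y\}.$$

If $A_B^Tu=d_B$ has no solution, then $R^*=\{0\}$. Otherwise take a solution $u$. Let the columns of $K$ be a basis of the null space of $A_B^T$, and put $\tilde A=K^TA_N$ and $\tilde d=d_N-A_N^Tu$. Substituting $y=y^*+\theta u+K\tilde y$ gives

$$R^*=\{\theta\mid\tilde A^T\tilde y\le s_N^*+\theta\tilde d\ \text{ for some }\tilde y\}.$$

If $K$ has no columns, a ratio test finds $R^*$. Otherwise $\tilde A$ has full row rank, and the reduced problem is

$$\min\{(s_N^*)^T\tilde x\mid\tilde A\tilde x=0,\ \tilde x\ge0\}$$

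with cost direction $\tilde d$. Its optimal solution $\tilde x=0$ remains optimal exactly when the perturbed dual is feasible, that is, on $R^*$. By Definition 2, its true region is contained in $R^*$.

Since $K^Tb=K^TA_Bx_B^*=0$, the triple $(\bar x_N,0,s_N^*)$ is an interior solution of the reduced problem. In case (a), the optimality condition of the analytic center allows us to replace $\bar x_j$ by $1/s_j^*$.

For a right-hand side perturbation,

$$R^*=\{\theta\mid A_Bx_B=b+\theta d\ \text{ for some }x_B\ge0\}.$$

If $d$ is not in the range of $A_B$, then $R^*=\{0\}$. The case $d=0$ is trivial. Otherwise the reduced problem is
$$\min\{0\mid A_Bx_B=b,\ x_B\ge0\},$$
with redundant equations deleted. Its dual solution $0$ remains optimal exactly on $R^*$, and its true region is contained in $R^*$.

Since $\bar s_B=A_B^T(y^*-\bar y)$, the pair $(x_B^*,\bar s_B)$ gives an interior solution of this problem. In case (a), we may replace $\bar s_j$ by $1/x_j^*$.

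Both reduced problems are formed in $O(mn^2)$ operations, after which reducing a direction takes $O(mn)$. Let $\epsilon_1$ be twice the duality gap of the interior solution just found. In case (a), its parameters satisfy $\nu\le\eta\le2n$. In case (b), $\eta\le2n\zeta$, and we use Theorem 6 to replace it by a balanced solution for $\epsilon_1$.

Now set $\epsilon=\rho\epsilon_1$, which is at least $1+\rho$ times the gap. This multiplies $\Gamma$, $\nu$ and $\eta$ by $\rho$. Row 0 of $E\Gamma$ and the block of its other rows are each only rescaled. If row 0 is stored separately, the same sampling tables therefore serve for every $\rho$.

By Lemma 7, the true region of the reduced problem satisfies $R^*\cap(-\rho R^*)\subseteq R\subseteq R^*$. Applying Theorem 5 to both of its endpoints gives $J$. □

With $\rho=1$, Theorem 8 finds the tolerance of $R^*$ within a factor $1+\delta$. If $R^*=[-t_1,t_2]$ with $0<t_1,t_2<\infty$, it finds both endpoints within this factor whenever $\rho\ge\max\{t_1/t_2,\ t_2/t_1\}$.

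Degeneracy also affects shadow prices. The right and left derivatives of the optimal value in a right-hand side direction $d$ are the maximum and the minimum of $d^Ty$ over the dual optimal face [8]. The next theorem covers this problem and, more generally, the optimal value for any new objective over a fixed polytope.

**Theorem 9.** *Let $\mathcal P$ be $\{x\mid Ax=b,\ x\ge0\}$ or $\{y\mid A^Ty\le c\}$, where $A\in\Re^{m\times n}$ has rank $m$. Suppose that $\mathcal P$ is bounded and has a point satisfying its inequalities strictly. After the preprocessing of Theorems 5 and 6, for every vector $d$, we can find $\max_{u\in\mathcal P}d^Tu$ within an error of*

$$\delta\,\Big(\max_{u\in\mathcal P}d^Tu-\min_{u\in\mathcal P}d^Tu\Big)$$

*in $\tilde O(mn+mn/\delta^2)$ operations, with probability at least $1-\alpha$.*

**Proof.** Complete the data with $c=0$ in the first case and $b=0$ in the second. Since $\mathcal P$ is bounded, the theorems of Gordan and Stiemke, respectively, show that $(LP)$ has an interior solution. Take a balanced one, and let $\bar u\in\mathcal P$ be its component $\bar x$ or $\bar y$.

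Put $G=\max_{u\in\mathcal P}d^T(u-\bar u)$. Use the cost direction $-d$ in the first case and the right-hand side direction $d$ in the second. For $\theta>0$, the error of $\bar u$ in the perturbed problem is $\theta G$. Hence $\theta^*=\epsilon/G$, with $\theta^*=\infty$ if $G=0$. Theorem 5 gives $G\le\epsilon/\hat\theta\le(1+\delta)G$, so $d^T\bar u+\epsilon/\hat\theta$ has the required accuracy. □

In particular, take for $\mathcal P$ the dual optimal face, written as $\{\tilde y\mid\tilde A^T\tilde y\le s_N^*\}$. Then each one-sided shadow price is found within $\delta$ times the difference between the two.

## 5. CONCLUSION

We showed that the matrix $F$ of ϵ-sensitivity analysis gives much more than the ratio test extracts from it. After scaling, it defines a game that describes the true region exactly, and sampling its entries approximates this region under any degeneracy. At a balanced solution and for fixed relative accuracy, each direction costs $\tilde O(mn)$ operations after preprocessing. Up to logarithmic factors, this is the cost of ϵ-sensitivity analysis itself on a dense problem. The same bound holds for the tolerance of the optimal partition range, and for one-sided shadow prices with error measured against their difference.

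The method does not give exact ranges. Its cost grows as $1/\delta^2$, the farther endpoint of an optimal partition range costs the extra factor $\rho^2$, and a dense $n\times n$ table is stored. It remains open whether the dependence on $1/\delta$ can be made logarithmic, and whether a sparse problem can be treated in time nearly linear in the size of its Cholesky factor.
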